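# Sharp Multi-Step Error Bounds for the Dynamical Kronecker Approximation of the Fisher Information Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-aware optimizers replace the Fisher matrix of a layer by a Kronecker product. The DyKAF optimizer of Yudin et al. (2025) updates the two factors with a low-rank integrator, and its guarantee covers one step, started from exact factors, to first order. We analyze entire runs of the same algorithm under the same hypotheses, imposed at each step: the Fisher matrices are within relative distance $\varepsilon$ of Kronecker products, and consecutive products have cosine at least $c$. The relative error after $t$ steps is $O(t\varepsilon/c)$ for $t$ up to order $c^2/\varepsilon$, in every dimension, and we find the optimal leading coefficient. For small $\varepsilon$ and layers with sides at most $d$, the error is also $O(d^6c^{-d}\varepsilon)$ at all times. Explicit gradient sequences show that both the linear growth in $t$ and the exponential rate $c^{-d}$ occur.

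## 1 Introduction

K-FAC (Martens and Grosse, 2015), Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2024) precondition an $m\times n$ layer with two small matrices, because its $mn\times mn$ Fisher matrix is too large to store. DyKAF (Yudin et al., 2025) tries to keep the Kronecker product of these matrices close to the Fisher matrix by taking one integrator step per gradient.

The main theorem of Yudin et al. bounds the error of a step that starts from the correct factors. During training, each step starts from the output of the previous one and inherits its error. Iterating the available one-step estimates gives exponentially growing bounds, which become vacuous after $O(\log(1/\varepsilon))$ steps.

We determine how the error actually accumulates. Our contributions are:

- We prove a non-asymptotic, dimension-free bound in which the errors of individual steps add up (Proposition 2). Its one-step case replaces the coefficient $1+2/c$ of Yudin et al., and the coefficient $\sqrt{1+c^{-2}}$ that follows from Zhang (2026), by the leading coefficient $1/c$.
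- We prove a bound that does not depend on the number of steps (Proposition 3). Its constant is $O(d^6c^{-d})$ in general, and polynomial for well-conditioned factors.
- We show that the coefficient $1/c$, the linear growth and the base of the exponential are all optimal (Proposition 4).

## 2 Notation and Background

### 2.1 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. PSD means symmetric positive semidefinite, and $d=\max(m,n)$. In our propositions and proofs, the constants in $O(\cdot)$ are absolute.

Vectorization is row-major. The rearrangement $\mathcal R$ of Van Loan and Pitsianis (1993) permutes the entries of an $mn\times mn$ matrix so that
$$\mathcal R(A\otimes B)=\mathrm{vec}(A)\mathrm{vec}(B)^\top,\qquad \mathcal R\big(\mathrm{vec}(G)\mathrm{vec}(G)^\top\big)=G\otimes G .$$

Given a nonzero PSD matrix $F_0$, gradients $G_t\in\mathbb R^{m\times n}$ and weights $\gamma_t>0$, the Fisher matrix is
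$$F_t=\gamma_tF_{t-1}+\mathrm{vec}(G_t)\mathrm{vec}(G_t)^\top .$$
This includes plain sums and exponential moving averages. The gradients are arbitrary and may depend on earlier preconditioners.

### 2.2 The DyKAF Update

**Algorithm 1** (`kron_proj_split`, Yudin et al., 2025). At step $t$, put $L=\sqrt{\gamma_t}L_{t-1}$, $R=\sqrt{\gamma_t}R_{t-1}$ and $G=G_t$.

1. Let $L'$ be $\|R\|L+GRG^\top/\|R\|$, scaled to unit norm.
2. Let $R'$ be $\|L\|R+G^\top LG/\|L\|$, scaled to unit norm.
3. Let $s=\langle L,L'\rangle\langle R,R'\rangle+\langle L',GR'G^\top\rangle$.
4. Return $L_t=\sqrt s\,L'$ and $R_t=\sqrt s\,R'$.

We take $L_0,R_0$ nonzero and PSD, as DyKAF does. Then every step is well defined and returns nonzero PSD factors.

**Definition 1.** Let $\varepsilon\in(0,1)$ and $c\in(0,1]$. A run is *$(\varepsilon,c)$-Kronecker* if $F_t=A_t\otimes B_t+E_t$, where at every step
$$\|E_t\|\le\varepsilon\|F_t\|,\qquad \frac{|\langle A_{t-1}\otimes B_{t-1},A_t\otimes B_t\rangle|}{\|A_{t-1}\otimes B_{t-1}\|\,\|A_t\otimes B_t\|}\ge c .$$
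Its *error* and *residual change* are
$$e_t=\frac{\|L_t\otimes R_t-A_t\otimes B_t\|}{\|A_t\otimes B_t\|},\qquad \omega_t=\frac{\|E_t-\gamma_tE_{t-1}\|}{\|A_t\otimes B_t\|}.$$

Since $\gamma_t\|F_{t-1}\|\le\|F_t\|$, we have $\omega_t\le2\varepsilon/(1-\varepsilon)$. Bounds on $e_t$ transfer to the Fisher matrix through
$$\|F_t-L_t\otimes R_t\|\le\big(\varepsilon+(1+\varepsilon)e_t\big)\|F_t\|.$$

## 3 The One-Step View of DyKAF

The result we improve is the following.

**Proposition 1** (Yudin et al., 2025, Proposition 2). *In an $(\varepsilon,c)$-Kronecker run with $\gamma_1=1$ and $(L_0,R_0)=(A_0,B_0)$,*
$$\|L_1\otimes R_1-A_1\otimes B_1\|\le\Big(1+\frac2c\Big)(\|E_0\|+\|E_1\|)$$
*up to terms of second order in $\varepsilon$.*

After rearrangement, Algorithm 1 is the rank-one basis-update and Galerkin integrator of Ceruti and Lubich (2022). The strongest one-step estimate we know for it is Theorem 2.2 of Zhang (2026), which holds for any rank and needs no smallness assumption. In our setting it gives $e_1\le\sqrt{1+c^{-2}}\,\omega_1$ when $e_0=0$. At later steps its coefficient also multiplies the inherited error. On the run of Proposition 4(a), the resulting bound grows by a factor of about $\sqrt{1+c^2}$ per step.

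For increments of arbitrary sign, amplification does occur. Suppose a rank-one matrix moves from $ab_0^\top$ to $ab_1^\top$, with unit vectors and $b_0^\top b_1=c$. If the current approximation is $(a+u)b_0^\top$ with $u\perp a$, the new left factor is proportional to $a+u/c$. A multi-step analysis therefore has to use the fact that Fisher increments are PSD.

## 4 Dynamical Approximation of the Fisher Matrix over Many Steps

Our first result shows that PSD increments remove this amplification.

**Proposition 2.** *There is an absolute constant $C$ with the following property. In every $(\varepsilon,c)$-Kronecker run with $e_0\le c/C$, and for every $t\le c^2/(C\varepsilon)$,*
$$e_t\le\Big(1+\frac{Ct\varepsilon}{c^2}\Big)\Big(e_0+\frac1c\sum_{j=1}^t\omega_j\Big).$$
*In particular, $e_t\le2e_0+5t\varepsilon/c$.*

*Proof.* See Appendix B. ∎

In the setting of Proposition 1, with $\varepsilon\le c^2/C$, this reads
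$$\|L_1\otimes R_1-A_1\otimes B_1\|\le\Big(1+\frac{C\varepsilon}{c^2}\Big)\frac{\|E_1-E_0\|}{c}.$$
This special case does not need $A_0,B_0$ to be PSD.

The reason for the bound is that a PSD increment can turn the Fisher matrix only by increasing its norm. To first order, this growth offsets the amplification, but it can do so with no margin. Most of the proof shows that the nonlinear terms have a favorable sign whenever the margin vanishes.

In a fixed dimension, new gradients cannot stay orthogonal to the current factors forever, and their overlap with the factors damps old errors. This gives a bound for all times.

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $\Lambda=d^6c^{-d}$. In every $(\varepsilon,c)$-Kronecker run with $\varepsilon\le1/(C\Lambda^2)$ and $e_0\le\Lambda\varepsilon$,*
$$e_t\le C\Lambda\varepsilon\qquad\text{for all }t\ge0 .$$
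*If all $A_t,B_t$ are positive definite with condition numbers at most $\varkappa$, the same statement holds with $\Lambda=\varkappa\sqrt d/c$.*

*Proof.* See Appendix C. ∎

## 5 Sharpness of the Bounds

The lower bounds use rank-one gradients of constant norm and a constant averaging weight.

**Proposition 4.** *Fix $c\in(0,1)$ and put $\vartheta=(1-c)\varepsilon/(2c)$.*

*(a) For all sufficiently small $\varepsilon$ and every $T$, there is an $(\varepsilon,c)$-Kronecker run of length $T$ with $m=2$, $n=T+1$ and $e_0=0$ such that, for $t\le T$,*
$$e_t\ge\sqrt{1-\cos^4(t\vartheta)},\qquad \frac1c\sum_{j=1}^t\omega_j=\frac{\sqrt2\,t\sin\vartheta}{\cos^2\vartheta}.$$

*(b) Fix $n$ with $c^{2-n}\ge100$. For all sufficiently small $\varepsilon$, there is an $(\varepsilon,c)$-Kronecker run of shape $2\times n$ with $e_0=0$ and*
$$\sup_t e_t\ge\frac{1-c}{200}\,c^{1-n}\varepsilon .$$

*Proof.* See Appendix D. ∎

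For small $t\vartheta$, both right-hand sides in (a) equal $\sqrt2\,t\vartheta\,(1+O(t^2\vartheta^2))$. Thus Proposition 2 is asymptotically an equality as $t\varepsilon\to0$, including at $t=1$.

At $t=\lceil\pi/(2\vartheta)\rceil$, the error in (a) is at least $\sqrt{1-\vartheta^4}$, although every Fisher matrix is $\varepsilon$-close to a Kronecker product. So for fixed $c<1$, the number of steps over which accuracy can be guaranteed in all dimensions has order exactly $1/\varepsilon$.

Part (b) shows that the base $1/c$ in Proposition 3 cannot be lowered.

## 6 Related Work

Koch and Lubich (2007) introduced dynamical low-rank approximation. For the continuous flow, they proved linear error growth over times of order $\varepsilon^{-1/2}$ when the residual has derivative $O(\varepsilon)$. We use their splitting into tangent and normal parts in Appendix C.

Lubich and Oseledets (2014) introduced projector splitting. Global error bounds for it and for the Galerkin variant were proved by Kieri et al. (2016), Ceruti and Lubich (2022), Zhang and Hu (2026) and Zhang (2026). These bounds can be linear in time for an explicitly given matrix. They rest on the derivative having a small normal component at all nearby low-rank matrices, including the computed iterates. Definition 1 does not provide this, since the normal component of an increment at an iterate can be as large as that iterate's error.

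Zhang and Hu (2026) obtain a reciprocal-cosine one-step coefficient for the sequential integrator, which differs from Algorithm 1. Our Lemma 1(b) uses the same four-block decomposition as Zhang (2026), with a tighter estimate.

Morwani et al. (2024) relate Shampoo to a power iteration for the nearest Kronecker product. Their analysis concerns a different update.

## 7 Conclusion

The worst-case error of the DyKAF update grows linearly with the number of steps, with leading coefficient $1/c$. In a fixed dimension and for small $\varepsilon$, it stays proportional to $\varepsilon$ forever, but the constant must grow exponentially with the dimension. We have not optimized the factor $d^6$ or the smallness conditions on $\varepsilon$. The results are worst-case statements and make no claim about typical training runs.

# Supplementary Materials

## A Geometry of One Step

**Setup.** Algorithm 1 is homogeneous. Dividing $F_t$ and its approximations by $\gamma_1\cdots\gamma_t$, and rescaling the gradients, we may assume $\gamma_t=1$. Put
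$$M_t=\mathcal R(F_t),\quad X_t=\mathcal R(A_t\otimes B_t),\quad Y_t=\mathcal R(L_t\otimes R_t)=s_t\ell_tr_t^\top,\quad \Delta_t=G_t\otimes G_t .$$
We keep the name $E_t$ for $M_t-X_t$ and identify square matrices with their vectorizations. Thus $s_t>0$, and $\ell_t,r_t$ are PSD unit vectors.

We use three positivity facts:

- $M_t$, $\Delta_t$ and their transposes map PSD vectors to PSD vectors.
- Two PSD vectors have nonnegative inner product.
- $\langle M_{t-1},\Delta_t\rangle\ge0$, and hence $\|M_{t-1}\|,\|\Delta_t\|\le\|M_t\|$.

By the last fact, the cosine between $X_{t-1}$ and $X_t$ is at least $-O(\varepsilon)$. When $\varepsilon/c$ is small, we may therefore drop the absolute value in Definition 1.

**One step.** Label the times of a step $0$ and $1$, and write $s,\ell,r,\Delta$ for $s_0,\ell_0,r_0,\Delta_1$. With $Z=Y_0+\Delta$, Algorithm 1 is
$$\ell_1=\frac{Zr}{\|Zr\|},\qquad r_1=\frac{Z^\top\ell}{\|Z^\top\ell\|},\qquad s_1=\ell_1^\top Zr_1 .$$
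Set
$$z=\ell^\top Zr>0,\quad \alpha=\ell^\top\ell_1=\frac z{\|Zr\|},\quad \beta=r^\top r_1=\frac z{\|Z^\top\ell\|},\quad a=1-\alpha^2,\quad b=1-\beta^2 .$$
Let $P=I-\ell_1\ell_1^\top$ and $Q=I-r_1r_1^\top$, and define the linear map
$$\mathcal TH=(\mathcal T_1H,\mathcal T_2H,\mathcal T_3H)=\big(\alpha PHr,\ \beta QH^\top\ell,\ \alpha\beta\,\ell_1^\top Hr_1\big).$$

**Lemma 1.**

*(a) $\mathcal T(Z-Y_1)=0$.*

*(b) With $h=\ell_1^\top Hr_1$, we have $\|\mathcal TH\|^2\le(1-ab)(\|H\|^2-h^2)+\alpha^2\beta^2h^2\le\|H\|^2$.*

*(c) If $PHQ=0$, then $\|\mathcal TH\|=\alpha\beta\|H\|$.*

*(d) If $H=PHQ$, or if both $Hr=0$ and $H^\top\ell=0$, then $\|\mathcal TH\|\le(\sqrt a+\sqrt b)\|H\|$.*

*Proof.* Part (a) restates the algorithm. For the rest, use $r=\beta r_1+Qr$ and $\ell=\alpha\ell_1+P\ell$, where $\|Qr\|=\sqrt b$ and $\|P\ell\|=\sqrt a$.

Let $h_1=\|PHr_1\|$, $h_2=\|QH^\top\ell_1\|$ and $h_3=\|PHQ\|$. Their squares sum to $\|H\|^2-h^2$, and
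$$\|\mathcal T_1H\|\le\alpha\beta h_1+\alpha\sqrt b\,h_3,\qquad \|\mathcal T_2H\|\le\alpha\beta h_2+\beta\sqrt a\,h_3 .$$
The $2\times3$ matrix of coefficients has squared spectral norm $\alpha^2\beta^2+\alpha^2b+\beta^2a=1-ab$. This proves (b).

If $h_3=0$, both inequalities are equalities, which proves (c). If $h=h_1=h_2=0$, they give the first case of (d). In the second case, $\mathcal T_1H$ and $\mathcal T_2H$ vanish and $|h|\le\sqrt{ab}\,\|H\|$. ∎

**Coordinates for the error.** Let $X$ have rank one, let $Y=s\ell r^\top$, and suppose $\sigma=\ell^\top Xr>0$. This holds whenever $\|Y-X\|<\|X\|$. Write
$$X=\sigma(\ell+f)(r+g)^\top,\qquad f\perp\ell,\quad g\perp r,\qquad s=\sigma(1+w).$$
The *coordinates* of $(X,Y)$ are $v=(\phi,\psi,w)$, where $\phi=\|f\|$ and $\psi=\|g\|$. The four terms in
$$Y-X=\sigma\big(w\ell r^\top-fr^\top-\ell g^\top-fg^\top\big)\tag{1}$$
are orthogonal. Hence the relative error $\mathsf e(v)=\|Y-X\|/\|X\|$ satisfies
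$$1-\mathsf e(v)^2=\frac{1-w^2}{(1+\phi^2)(1+\psi^2)} .\tag{2}$$
Thus $v$ is small when $\mathsf e(v)$ is small. For small $v\neq0$,
$$\mathsf e(v)=\|v\|\big(1+O(\|v\|^2)\big),\qquad \|\nabla\mathsf e(v)\|=1+O(\|v\|^2).\tag{3}$$

## B Proof of Proposition 2

**Lemma 2.** *There are absolute constants $\kappa,C_0>0$ such that, if $e_0\le\kappa c$ and $\varepsilon\le\kappa c$, then*
$$e_1\le(1+C_0\varepsilon/c^2)(e_0+\omega_1/c).$$

Proposition 2 follows by induction. As long as the lemma applies,
$$e_j\le(1+C_0\varepsilon/c^2)^j\Big(e_0+\frac1c\sum_{i\le j}\omega_i\Big).$$
For $j\le c^2/(C\varepsilon)$ and large $C$, the first factor is at most $1+Cj\varepsilon/c^2\le2$, and the second is at most $4c/C$. So $e_j\le\kappa c$, and the lemma applies again.

*Proof of Lemma 2.* Put $\delta=\varepsilon/c$. Let $v=(\phi,\psi,w)$ be the coordinates of $(X_0,Y_0)$, and let $\eta=\|v\|$. Scale so that $\sigma=1$, which gives $s=1+w$. The constant $\kappa$ is chosen last, so $\delta$ and $\eta/c$ are as small as needed.

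**Step 1: sizes.** Put $W=Y_0-X_0$ and $\mathcal E=E_1-E_0$, so that $Z=X_1+W+\mathcal E$. Let $N=\ell^\top X_1r$. Since $\ell r^\top$ is within $O(\eta)$ of $X_0/\|X_0\|$, we have $N\ge(c-O(\eta))\|X_1\|$. Therefore
$$\frac{\|\mathcal E\|}N\le\big(1+O(\eta/c)\big)\frac{\omega_1}c=O(\delta),\qquad \|\Delta\|=O(N/c),\qquad \|E_0\|=O(\varepsilon).\tag{4}$$

**Step 2: the new coordinates.** Define
$$\lambda=\ell^\top\Delta r\ge0,\quad x=\alpha\,\ell_1^\top f,\quad y=\beta\,r_1^\top g,\quad \rho_1=aw+x,\quad \rho_2=bw+y,$$
$$\nu_1=1+\lambda+\rho_1,\qquad \nu_2=1+\lambda+\rho_2,\qquad \nu_3=\frac{\nu_1\nu_2}{1+\lambda},$$
$$N_1=\alpha\,\ell_1^\top X_1r,\qquad N_2=\beta\,\ell^\top X_1r_1,\qquad N_3=\frac{N_1N_2}N .$$
By (1), $\ell^\top Wr=w$ and $\alpha\,\ell_1^\top Wr=w-\rho_1$. Also $\alpha\,\ell_1^\top Zr=z=1+w+\lambda$. Hence $N=1+\lambda+O(\|\mathcal E\|)$ and $N_1=\nu_1+O(\|\mathcal E\|)$, and symmetrically for $N_2$. By (4),
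$$N_i=\nu_i\big(1+O(\delta)\big)=N\big(1+O(\delta+\eta)\big),\qquad i=1,2,3.\tag{5}$$

Write $[H]=(\|\mathcal T_1H\|,\|\mathcal T_2H\|,\mathcal T_3H)\in\mathbb R^3$. The coordinates of $(X_1,Y_1)$ are exactly
$$v_i^+=[W+\mathcal E]_i/N_i .$$
Indeed, the first coordinate is $\|PX_1r\|/(\ell_1^\top X_1r)$, and $PX_1r=-P(W+\mathcal E)r$. The second is symmetric. The third is $\ell_1^\top(W+\mathcal E)r_1/(\ell_1^\top X_1r_1)$, and $\ell_1^\top X_1r_1=N_3/(\alpha\beta)>0$ because $X_1$ has rank one.

Define $\bar v_i=[W]_i/\nu_i$. By Lemma 1(b), (4) and (5), we have $\|\bar v\|=O(\eta)$ and
$$\|v^+-\bar v\|\le O(\delta\eta)+\big(1+O(\delta+\eta/c)\big)\frac{\omega_1}c .\tag{6}$$
Let $\Phi=-\log(1-\mathsf e^2)$. By (2),
$$\Phi(v)=\log(1+\phi^2)+\log(1+\psi^2)-\log(1-w^2).$$
We claim that
$$\Phi(\bar v)\le\Phi(v)+O(\delta\eta^2).\tag{7}$$
This implies $\mathsf e(\bar v)\le(1+O(\delta))e_0$. Together with (3), (6) and $(\eta/c)(\omega_1/c)=O(\delta/c)\,e_0$, it proves the lemma.

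If $e_0=0$, then $\bar v=0$ and (7) is trivial. In that case $z=N+O(\|\mathcal E\|)>0$ holds without PSD initial factors, which justifies the remark after Proposition 2. It remains to prove (7) for $\eta>0$.

**Step 3: the linear part.** Put
$$S_1=a(w^2+\phi^2),\qquad S_2=b(w^2+\psi^2),\qquad S=S_1+S_2\le(a+b)\eta^2 .$$
Since $f\perp\ell$, we have $|x|\le\alpha\sqrt a\,\phi$, and likewise $|y|\le\beta\sqrt b\,\psi$. By Cauchy–Schwarz,
$$x^2,\rho_1^2\le S_1,\qquad y^2,\rho_2^2\le S_2 .$$

The matrix $W'=W+fg^\top$ has norm $\eta$. Let $q=[W']$, so that $[W]=(q_1,q_2,q_3-xy)$. From (1),
$$q_1^2=\alpha^2(w^2+\phi^2)-(w-\rho_1)^2=\phi^2+2w\rho_1-\rho_1^2-S_1,\tag{8}$$
and symmetrically for $q_2^2$. Also
$$q_3=\alpha^2\beta^2w-\beta^2x-\alpha^2y=w-\rho_1-\rho_2+u,\qquad u=b\rho_1+a\rho_2-abw.\tag{9}$$
Here $|u|\le3\sqrt S$ and $|u|\le3\eta\sqrt{ab(a+b)}$. In particular, $q_i^2-v_i^2=O(\eta\sqrt S)$ for each $i$.

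Let $\mathcal D=\eta^2-\|q\|^2$. Apply Lemma 1(b) to $W'$ and use $1-\alpha^2\beta^2\ge\max(a,b)$. This gives
$$\mathcal D\ge ab\,\eta^2,\qquad \mathcal D\ge\tfrac12(a+b)q_3^2 .\tag{10}$$
Hence $u^2+|uq_3|=O(\mathcal D)$. By (8) and (9),
$$\mathcal D=S-2\rho_1\rho_2+(q_3-u)^2-q_3^2 .$$
Consequently,
$$(S_1-\rho_1^2)+(S_2-\rho_2^2)+(\rho_1-\rho_2)^2=S-2\rho_1\rho_2=O(\mathcal D).\tag{11}$$
All three terms on the left are nonnegative.

**Step 4: large $\lambda$.** Let $\tilde v=(1+\lambda)\bar v$. Since $\nu_i=(1+\lambda)(1+O(\sqrt S))$ and $|xy|\le S$, we have $\tilde v_i^2=q_i^2+O(\eta^2\sqrt S)$. The derivatives of $\Phi$ with respect to the squared coordinates are $1+O(\eta^2)$. Therefore
$$\Phi(\tilde v)=\Phi(v)-\mathcal D+O(\eta^2\sqrt S)\le(1+C_1\sqrt S)\,\Phi(v)$$
for an absolute constant $C_1$.

Near the origin, $\langle v,\nabla\Phi(v)\rangle\ge\Phi(v)$, so $\Phi(\bar v)\le\Phi(\tilde v)/(1+\lambda)$. This proves (7) if $\lambda\ge C_1\sqrt S$. From now on, assume $\lambda<C_1\sqrt S$.

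**Step 5: expansion for small $\lambda$.** Now $\nu_3=1+\lambda+\rho_1+\rho_2+O(S)$, and
$$\bar v_1^2=q_1^2-2\phi^2(\lambda+\rho_1)+O(\eta S),\qquad \bar v_3^2=q_3^2-2w^2(\lambda+\rho_1+\rho_2)+O(\eta S).$$
Each squared coordinate changes by $O(\eta\sqrt S)$, so linearizing the logarithms costs $O(\eta^2S)$. By (8) and (9),
$$q_1^2-\phi^2=2w\rho_1+O(S),\qquad w^2(q_3^2-w^2)=-2w^3(\rho_1+\rho_2)+O(\eta^2S).$$
The second estimate uses $u=O((a+b)\eta)$ and $(a+b)w^2\le S$. Recalling that $s=1+w$, we obtain
$$\log\frac{1+\bar v_1^2}{1+\phi^2}=q_1^2-\phi^2-\frac{2\phi^2}{1+\phi^2}(\lambda+s\rho_1)+O(\eta S),$$
$$-\log\frac{1-\bar v_3^2}{1-w^2}=q_3^2-w^2-\frac{2w^2}{1-w^2}(\lambda+s\rho_1+s\rho_2)+O(\eta S),$$
and symmetrically for the second coordinate.

The quantities $a|w|\phi^2$, $b|w|\psi^2$ and $(a+b)|w|^3$ are at most $\eta S$, so we may replace $\rho_1,\rho_2$ by $x,y$. Put
$$p_1=\lambda+sx,\qquad p_2=\lambda+sy,\qquad p_3=\lambda+sx+sy .$$
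Summing the three expansions gives
$$\Phi(\bar v)-\Phi(v)=-\mathcal D-\frac{2\phi^2p_1}{1+\phi^2}-\frac{2\psi^2p_2}{1+\psi^2}-\frac{2w^2p_3}{1-w^2}+O(\eta S).\tag{12}$$

**Step 6: signs.** We show that
$$p_1,p_2\ge-O(\delta),\qquad p_3\ge-O(\delta+S).\tag{13}$$
Since $N=O(1)$, (4) gives $\|\mathcal E\|+\|E_0\|\|\Delta\|=O(\delta)$. Let $\xi_1=f^\top\Delta r$ and $\xi_2=\ell^\top\Delta g$, both of which are $O(\eta/c)$. The definitions of $\ell_1,r_1$ give $sx=k_1\xi_1$ and $sy=k_2\xi_2$, where $k_1=s\alpha^2/z$ and $k_2=s\beta^2/z$ lie in $[0,1]$.

Since $M_0r$ and $\Delta r$ are PSD,
$$\lambda+\xi_1=\langle X_0r,\Delta r\rangle\ge-\|E_0\|\|\Delta\|\ge-O(\delta).$$
The same holds for $\lambda+\xi_2$. As $\lambda\ge0$, the bounds on $p_1,p_2$ follow.

For $p_3$, put $\hat\ell=\ell+f$ and $\hat r=r+g$. From $X_1=X_0+\Delta-\mathcal E$,
$$0<\hat\ell^\top X_1r=\|\hat\ell\|^2+\lambda+\xi_1+O(\delta)\le\|\hat\ell\|^2(1+\lambda+\xi_1)+O(\delta),$$
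and symmetrically for $\ell^\top X_1\hat r$. Since $\langle M_0,\Delta\rangle\ge0$,
$$\hat\ell^\top X_1\hat r=\|X_0\|^2+\langle X_0,\Delta-\mathcal E\rangle\ge\|\hat\ell\|^2\|\hat r\|^2-O(\delta).$$
Because $X_1$ has rank one, $(\hat\ell^\top X_1r)(\ell^\top X_1\hat r)=N\,\hat\ell^\top X_1\hat r$. Hence the inequality
$$(1+\lambda+k\xi_1)(1+\lambda+k'\xi_2)\ge1+\lambda-O(\delta)$$
holds at $(k,k')=(1,1)$. It holds at the other corners of $[0,1]^2$ because $\lambda\ge0$ and $\lambda+\xi_i\ge-O(\delta)$. The left side is affine in each variable, so it also holds at $(k_1,k_2)$. There it reads $(1+\lambda)p_3+s^2xy\ge-O(\delta)$, which completes (13).

By (12) and (13), there is an absolute constant $C_2$ with
$$\Phi(\bar v)-\Phi(v)\le-\mathcal D-\frac{2\phi^2p_1}{1+\phi^2}-\frac{2\psi^2p_2}{1+\psi^2}+C_2\eta S+O(\delta\eta^2).\tag{14}$$
If $\mathcal D\ge C_2\eta S$, then (13) and (14) prove (7).

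**Step 7: the remaining case.** Suppose $\mathcal D<C_2\eta S$. By (11),
$$|\rho_1-\rho_2|=O(\sqrt{\eta S}),\qquad (\rho_1+\rho_2)^2=(2+O(\eta))S,\qquad S_1,S_2\ge S/3 .$$
By (10), $bS_1$ and $aS_2$ are at most $\mathcal D$, so $a,b=O(\eta)$. It follows that $S=O(\eta^3)$, and that $|x-\rho_1|$ and $|y-\rho_2|$ are $O(\sqrt{\eta S})$.

Again by (10), $q_3^2=O(\eta S/(a+b))=O(\eta^3)$. Then (9) gives $w^2=O(\eta^3)$, and hence $\phi^2+\psi^2\ge\eta^2/2$.

Next, (13) and the estimates above give
$$2\min(p_1,p_2)=2\min(\lambda,p_3)+s|x+y|-s|x-y|\ge\sqrt S-O(\delta).$$
So the two fractions in (14) sum to at least $\eta^2\sqrt S/4-O(\delta\eta^2)$. For small $\eta$, the term $\eta^2\sqrt S/4$ exceeds $C_2\eta S=O(\eta^{5/2}\sqrt S)$. This proves (7). ∎

## C Proof of Proposition 3

We first show that an increasing PSD sequence cannot keep turning without overlapping its past.

**Lemma 3.** *Let $K_0\preceq K_1\preceq\cdots$ be nonzero PSD $m\times m$ matrices. Put $\Xi_j=K_j-K_{j-1}$ and $\mu_j=\langle K_{j-1},\Xi_j\rangle/\|K_{j-1}\|^2$. Let $\vartheta_j$ be the angle between $K_{j-1}$ and $K_j$, and assume $\cos\vartheta_j\ge c'>0$. On any interval of indices with $\sum\mu_j\le1$,*
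$$\sum\sin\vartheta_j=O\big(m^6(c')^{1-m}\big).$$

*Proof.* For $m=1$ all angles vanish, so let $m\ge2$. The norms $\|K_j\|$ are nondecreasing, and
$$\frac{\|K_j\|}{\|K_{j-1}\|}=\frac{1+\mu_j}{\cos\vartheta_j},\qquad \operatorname{tr}\Xi_j\ge\|\Xi_j\|\ge\|K_{j-1}\|\sin\vartheta_j .\tag{15}$$
Cut the interval into blocks, closing a block as soon as its sum of sines reaches $m^{-1/2}$. Every block has sum at most $2$. Over the non-final steps of a block, $\prod\cos^2\vartheta_j\ge1-1/m$.

For a closed block $k$, let $K^{(k-1)}$ and $K^{(k)}$ be the matrices at its start and end, and let $\Xi^{(k)}$ be their difference. By (15), $\operatorname{tr}\Xi^{(k)}\ge m^{-1/2}\|K^{(k-1)}\|$. The triangle inequality then gives $\|K^{(k)}\|\le2\sqrt m\operatorname{tr}\Xi^{(k)}$. So the top eigenvalue of $\Xi^{(k)}$ is at least $\|K^{(k)}\|/(2m^{3/2})$.

Take $m+1$ consecutive closed blocks and a unit top eigenvector of each increment. Their Gram matrix is singular. By Gershgorin's theorem, two of them, from blocks $i<k$, have inner product at least $1/m$ in absolute value. Thus
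$$\langle\Xi^{(i)},\Xi^{(k)}\rangle\ge\frac{\|K^{(i)}\|\,\|K^{(k)}\|}{4m^5}.$$

For $j$ in block $k$, we have $K_{j-1}\succeq\Xi^{(i)}$ and $\|K_{j-1}\|\le\|K^{(k)}\|$. Between $K^{(i)}$ and $K_{j-1}$ there are at most $m-1$ final steps of blocks, and non-final steps from at most $m$ blocks. Since $\prod(1+\mu_j)\le3$ and $(1-1/m)^{-m/2}\le2$, (15) gives
$$\|K_{j-1}\|\le6(c')^{1-m}\|K^{(i)}\|.$$
Therefore the sum of $\mu_j$ over block $k$ is at least $(c')^{m-1}/(24m^5)$.

Every group of $m+1$ consecutive closed blocks contributes at least this much, and the total is at most $1$. So there are $O(m^6(c')^{1-m})$ blocks. ∎

*Proof of Proposition 3.* Put $\bar e=C_*\Lambda\varepsilon$. We choose $C_*\ge1$ below and then take $C$ large in terms of $C_*$. The constants in $O(\cdot)$ depend on neither. The hypothesis gives $\bar e\le C_*/(C\Lambda)$ and $\bar e^2\le\varepsilon$.

Assume inductively that $e_j\le\bar e$ for $j<t$. Since $\Lambda\ge1/c$, Lemma 2 gives $e_t=O(\bar e)$. We improve this to $e_t\le\bar e$.

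**Tangent and normal errors.** For $j\le t$, split $D_j=M_j-Y_j$ as
$$D_j^\perp=(I-\ell_j\ell_j^\top)D_j(I-r_jr_j^\top),\qquad D_j^\parallel=D_j-D_j^\perp,$$
and put $\tau_j=\|D_j^\parallel\|/s_j$. The numbers $s_j$, $\|X_j\|$ and $\|M_j\|$ agree up to a factor of $2$, so $s_{j-1}=O(s_j)$. By (1),
$$\|D_j^\perp\|=O(\varepsilon+e_j^2)s_j=O(\varepsilon)s_j,\qquad \|D_j\|=O(\bar e)s_j,\qquad e_j=O(\tau_j+\varepsilon).\tag{16}$$
Also $\tau_0=O(\Lambda\varepsilon)$.

**The recursion.** Use the notation of Appendix A for step $j$, and put
$$\theta_j=\sqrt a+\sqrt b,\qquad \mu_j=\ell_{j-1}^\top\Delta_jr_{j-1}/s_{j-1}\ge0 .$$
The product $\alpha\beta$ is the cosine between $Y_{j-1}$ and $Y_j$. Hence $\alpha\beta\ge c'$, where $c'=c-O(\bar e)\ge c/2$.

Let $H=Z-Y_j=D_j-D_{j-1}$. By Lemma 1(a),
$$\mathcal TD_j^\parallel=\mathcal TD_{j-1}^\parallel+\mathcal TD_{j-1}^\perp-\mathcal TD_j^\perp .$$
Parts (b)–(d) of that lemma and (16) give
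$$\alpha\beta s_j\tau_j\le s_{j-1}\tau_{j-1}+O(\theta_j\varepsilon)s_j .$$
Since $PHr_{j-1}=0$ and $\ell_j^\top Hr_j=0$, we also have
$$s_{j-1}(1+\mu_j)-\alpha\beta s_j=\ell_{j-1}^\top Hr_{j-1}=\alpha\,\ell_j^\top HQr_{j-1}=O(\theta_j\bar e)s_j .$$
Combining these two relations and using $\bar e\,\tau_{j-1}=O(\bar e^2)=O(\varepsilon)$, we get
$$\tau_j\le\frac{\tau_{j-1}}{1+\mu_j}+O\Big(\frac{\theta_j\varepsilon}c\Big).\tag{17}$$

**Total turning.** Define $K_0=\ell_0$ and
$$K_j=K_{j-1}+\frac{\|K_{j-1}\|}{s_{j-1}}\Delta_jr_{j-1}.$$
This is an increasing PSD sequence with $K_j\propto\ell_j$. Its numbers $\mu_j$ in Lemma 3 are those above, and $\cos\vartheta_j=\alpha\ge c'$. The right factors give a second such sequence, with the same $\mu_j$.

We claim that on every interval with $\sum\mu_j\le1$,
$$\sum\theta_j=O(c\Lambda).\tag{18}$$

If $\Lambda=d^6c^{-d}$, then $c'\ge c(1-1/(2d))$ for large $C$. So (18) follows from Lemma 3, applied to both sequences.

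In the well-conditioned case, $\ell_j$ is within $O(\bar e)$ of $A_j/\|A_j\|$, so $\ell_j\succeq I/(2\varkappa\sqrt d)$ for large $C$. Then (15) gives
$$\sin\vartheta_j\le\operatorname{tr}\Xi_j/\|K_{j-1}\|\le2\varkappa\sqrt d\,\mu_j .$$
The same holds for the right factors, and (18) follows again.

**Summation.** Going backward from $t$, cut $\{1,\dots,t\}$ into segments, closing each as soon as its sum of $\mu_j$ exceeds $1$. By (18) and $\theta_j\le2$, each segment has $\sum\theta_j=O(c\Lambda)$. Each closed segment has $\prod(1+\mu_j)\ge2$. Unrolling (17) therefore gives
$$\tau_t\le\tau_0+O(\varepsilon/c)\sum_{k\ge0}2^{-k}\,O(c\Lambda)=O(\Lambda\varepsilon).$$
By (16), $e_t=O(\Lambda\varepsilon)$. Taking $C_*$ larger than this last constant closes the induction. ∎

## D Proof of Proposition 4

**Construction.** Use the constant weight $\gamma=c/\cos^2\vartheta$, which is below $1$ for small $\varepsilon$. Put
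$$u_j=(\cos j\vartheta,\sin j\vartheta)^\top,\qquad A_j=u_ju_j^\top .$$
Let $v_j\in\mathbb R^n$ be the coordinate vector with index $j \bmod n$. In each part we choose $\nu\in(0,1]$ and diagonal PSD matrices $B_j$ of unit norm with
$$B_j=\gamma B_{j-1}+\nu v_jv_j^\top .$$
Take $G_j=\sqrt\nu\,u_jv_j^\top$, $F_0=A_0\otimes B_0$ and $(L_0,R_0)=(A_0,B_0)$. Then
$$E_j-\gamma E_{j-1}=\gamma(A_{j-1}-A_j)\otimes B_{j-1},\qquad \omega_j=\sqrt2\,\gamma\sin\vartheta .$$
As $\varepsilon\to0$, uniformly in $j$,
$$\|E_j\|\le\frac{\sqrt2\,\gamma\sin\vartheta}{1-\gamma}=\Big(\frac1{\sqrt2}+o(1)\Big)\varepsilon,\qquad \|F_j\|\ge1-\|E_j\| .$$
The cosine between consecutive products is $\cos^2\vartheta\,\langle B_{j-1},B_j\rangle\ge c$. So the run is $(\varepsilon,c)$-Kronecker for small $\varepsilon$.

**Part (a).** Take $B_0=v_0v_0^\top$ and $\nu=\sqrt{1-\gamma^2}$. The vectors $v_0,\dots,v_T$ are orthonormal, so $\|B_j\|=1$.

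By induction, $R_{j-1}$ is supported on $v_0,\dots,v_{j-1}$. Hence $G_jR_{j-1}G_j^\top=0$, and every $L_j$ is a multiple of $A_0$. It follows that
$$e_t^2\ge1-\langle A_0,A_t\rangle^2=1-\cos^4(t\vartheta).$$
The formula for $\omega_j$ gives the stated sum.

**Part (b).** Take
$$B_j=q\sum_{i=0}^{n-1}\gamma^iv_{j-i}v_{j-i}^\top,\qquad q=\Big(\sum_{i=0}^{n-1}\gamma^{2i}\Big)^{-1/2},\qquad \nu=q(1-\gamma^n).$$
Put $e=c^{2-n}\vartheta/100$. This is the claimed lower bound, and $e\ge\vartheta$. Suppose that $e_j\le e$ for all $j$, with $\varepsilon$ so small that $e\le1/8$.

Write $L_j\otimes R_j=s_j\,\ell_j\otimes r_j$, where $\ell_j,r_j$ are PSD matrices of unit norm. Then $s_j\ge1/2$ and $\langle\ell_j,A_j\rangle\langle r_j,B_j\rangle\ge\sqrt{1-e^2}$. Hence
$$\|\ell_j-A_j\|\le2e,\qquad \|r_j-B_j\|\le2e .$$
By Algorithm 1, $\ell_j$ is proportional to $\ell_{j-1}+h_jA_j$, where
$$0\le h_j=\frac{\nu\,v_j^\top r_{j-1}v_j}{\gamma s_{j-1}}\le\frac{2(\gamma^{n-1}+2e)}\gamma .$$
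Equivalently, $\ell_j$ is the normalization of $\ell_{j-1}+\frac{h_j}{1+h_j}(A_j-\ell_{j-1})$. So
$$\|\ell_j-\ell_{j-1}\|\le2h_j\|A_j-\ell_{j-1}\|\le2h_j(2e+2\vartheta)\le8h_je .$$

Let $t=\lceil\pi/(2\vartheta)\rceil$. For small $\varepsilon$, we have $t\le2/\vartheta$ and $\|A_t-A_0\|\ge1$. Therefore
$$\frac12\le\|\ell_t-\ell_0\|\le\frac{32\,e\,(\gamma^{n-1}+2e)}{\gamma\vartheta}.$$
The right side tends to $32/100$ as $\varepsilon\to0$, which is a contradiction. ∎
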